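# A Short Proof of the Quadratic ROBDD Bound for Troubleshooting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a device is diagnosed under the single fault assumption, the logical part of its Bayesian network can be stored as an ROBDD. Nielsen, Wuillemin, Jensen and Kjærulff showed that, with $n$ system variables and $m$ cause variables suitably ordered, this ROBDD has size $O(n^2+m^2)$. We give a shorter proof by reading the logical constraints as integer inequalities. The proof yields at most $n+2$ nodes per variable, so the size is linear in the number of causes, and it needs only one of the two original conditions on the ordering.

## 1 INTRODUCTION

When a Bayesian network has a large deterministic part, belief updating in that part amounts to counting the configurations that satisfy a Boolean function. [Nielsen et al., 2000] does this counting in a Reduced Ordered Binary Decision Diagram, ROBDD [Bryant, 1986]. The method is efficient if the diagram is small, and the main theorem of that paper (its Theorem 2) states that troubleshooting models have ROBDDs of quadratic size.

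The original proof, which is the only one we know of, consists of two different counts. For the system variables it compares consecutive layers of the diagram and argues, from a top-down ordering of the subsystems, that at most one node per layer can branch. For the cause variables it counts paths and concludes that there are at most $m^2$ nodes. This second estimate can fail, as these nodes must also remember which subsystem is faulty.

In this paper both counts are replaced by one observation about the model: the system variables have at most $n+1$ possible configurations. The same bound then follows for every layer, with no analysis of branching and no condition on how the system variables are ordered among themselves.

The tools are standard. Bounding a layer by counting subfunctions rests on [Sieling and Wegener, 1993]; see [Bova and Slivovsky, 2014] and [Müller and Drechsler, 2026] for other uses. For trees, the idea that a single fault is described by its origin appears in [Skaanning, 2000], where a cause tree is collapsed into one variable with a state for each leaf. A similar collapse is used in the experiments of [Nielsen et al., 2000]. Functions with few satisfying configurations are studied in [Bollig and Wegener, 1999]. However, a troubleshooting model may have on the order of $nm$ satisfying configurations, so allowing one path for each gives only a cubic bound.

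In section 2 we show the idea on an example. Sections 3 and 4 give the definitions, and section 5 contains the whole proof. In section 6 we examine how sharp the bound is. Section 7 is independent of the bound and gives a short proof of the other theorem of [Nielsen et al., 2000], the soundness of propagation.

## 2 A MOTIVATING EXAMPLE

In the running example of [Nielsen et al., 2000], a system $S$ consists of $S_1$ and $S_2$, and $S_1$ consists of $S_3$ and $S_4$. The cause $C_1$ can break $S_3$ or $S_4$, and the cause $C_2$ can break $S_2$ or $S_4$. Writing 1 for a fault, the single fault assumption gives the integer equations $S=S_1+S_2$ and $S_1=S_3+S_4$. Hence

$$S_2+S_3+S_4=S\le 1.$$

So at most one of $S_2,S_3,S_4$ is faulty, and these three variables determine the other two. A diagram that reads the five system variables, in any order, has only four configurations to tell apart. When it goes on to read the causes, one more situation can arise: a faulty cause has been seen, and all remaining variables must be 0.

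## 3 BOOLEAN FUNCTIONS AND ROBDDS

Let $B$ be a Boolean function of the ordered variables $X_1,\dots,X_N$. An *ordered binary decision diagram* for $B$ is a rooted directed acyclic graph with terminal nodes labeled 0 or 1. Every other node tests a variable and has a 0-arc and a 1-arc, and the tests along each path respect the ordering. Following the arcs chosen by a configuration $\bar x$ leads from the root to the terminal $B(\bar x)$. In the same way, each node computes a function.

The diagram is *reduced* if distinct nodes compute distinct functions. For a given ordering the reduced diagram is unique [Bryant, 1986], and its *size* is its number of nodes. The *layer* $L_i$ is the set of nodes testing $X_i$.

A *prefix* is a configuration $\bar p$ of $X_1,\dots,X_{i-1}$. Substituting it into $B$ gives a *subfunction* $B[\bar p]$ of $X_i,\dots,X_N$.

**Theorem 1 ([Sieling and Wegener, 1993]).** The nodes in layer $L_i$ of the ROBDD of $B$ correspond one-to-one to the distinct subfunctions $B[\bar p]$, with $\bar p\in\{0,1\}^{i-1}$, that depend on $X_i$.

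For the upper bound we only use that $|L_i|$ is at most the number of satisfiable subfunctions $B[\bar p]$. This is immediate from the definitions: a node in $L_i$ is reached by some prefix $\bar p$, it then computes $B[\bar p]$, and this function is nonconstant and is computed by no other node.

## 4 TROUBLESHOOTING MODELS

Only the graph of a troubleshooting model matters here, so we leave out the conditions on its probability tables.

**Definition 1 ([Nielsen et al., 2000]).** A *troubleshooting model* is a Bayesian network with three kinds of variables:

- A set $\mathcal U_S$ of $n$ binary *system variables*. One of them, $S$, has no children, and each of the others has a directed path to $S$.
- A set $\mathcal U_C$ of $m$ binary *cause variables*. A cause $C$ has no parents, and it has a nonempty set $\mathcal S_C$ of children in $\mathcal U_S$.
- A set $\mathcal U_A$ of *action variables*, which have no children.

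We write $\mathrm{Sub}(T)$ for the set of parents of $T$ that lie in $\mathcal U_S$, the *subsystems* of $T$. Subsystems may be shared, so the graph need not be a tree.

The *kernel* $B(\mathcal U_S\cup\mathcal U_C)$ is the conjunction of the following constraints, for system variables $T$ and causes $C$. The value 1 denotes a fault, and sums are taken in the integers.

$$F(T):\ \ T=\sum_{X\in\Pi_T}X,\qquad G(C):\ \ C=1\Rightarrow\sum_{T\in\mathcal S_C}T=1,\qquad M:\ \ S=\sum_{C\in\mathcal U_C}C.$$

These are the constraints of [Nielsen et al., 2000], with their "one and only one" connective $\bigotimes$ written as a sum.

That paper uses $\Pi_T$ in two ways. In its Section 6, $\Pi_T=\mathrm{Sub}(T)$, and its Example 1 omits $F(T)$ when this set is empty; we call this the *subsystem convention*. In its Section 5, $\Pi_T$ is the set of all parents of $T$. We need not choose between them. In either case, every satisfying configuration obeys

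$$T\ \ge\sum_{X\in\mathrm{Sub}(T)}X\qquad\text{for all }T\in\mathcal U_S,\tag{1}$$

$$\sum_{C\in\mathcal U_C}C\ \le\ 1.\tag{2}$$

## 5 THE SIZE OF THE ROBDD

The original theorem assumes that each system variable precedes its parents and that the causes come last. We keep only the second assumption.

**Theorem 2.** Let $B$ be the kernel of a troubleshooting model, and let all system variables precede all cause variables. Then each layer of the ROBDD of $B$ has at most $n+2$ nodes. Hence its size is at most

$$(n+2)(n+m)+2=O(|\mathcal U_S|^2+|\mathcal U_C|^2).$$

*Proof.* Consider a satisfying configuration. By (1), each system variable can be written as

$$T=d_T+\sum_{X\in\mathrm{Sub}(T)}X$$

with an integer $d_T\ge0$. As the graph is acyclic, repeated substitution gives

$$T=\sum_{Y\in\mathcal U_S}\pi(Y,T)\,d_Y,$$

where $\pi(Y,T)$ is the number of directed paths from $Y$ to $T$, and $\pi(T,T)=1$. Every $Y$ has a path to $S$, so $\sum_Y d_Y\le S\le1$. Thus $d$ is the zero vector or one of $n$ unit vectors. Since $d$ determines the system variables, they have at most $n+1$ possible configurations $\bar s$.

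Now fix $i$, and let $\bar p$ be a prefix of length $i-1$ with $B[\bar p]$ satisfiable. If $\bar p$ contains no faulty cause, it is an initial segment of some $(\bar s,0,\dots,0)$, which leaves at most $n+1$ possibilities. If $\bar p$ contains a faulty cause, then only causes remain, and by (2) $B[\bar p]$ is the function "all remaining variables are 0". Hence $|L_i|\le n+2$. Adding up the $n+m$ layers and the two terminals gives the size bound. $\square$

Informally, $d_T=1$ marks the subsystem where the fault originates. Note that the proof uses nothing about $B$ except (1) and (2). The bound therefore remains valid when $B$ is conjoined with any further logical constraints on its variables, such as the observation $S=1$.

## 6 SHARPNESS OF THE BOUND

The following examples are not needed for Theorem 2. The first shows that quadratic size can occur.

**Example 1.** Let $S$ have the parents $T_1,\dots,T_m\in\mathcal U_S$, and let the cause $C_i$ be the only parent of $T_i$, so that $n=m+1$. Take any ordering with the causes last, and number the $T_i$ in that order. The nonzero satisfying configurations are $\bar x_1,\dots,\bar x_m$, where the faults in $\bar x_i$ are $S$, $T_i$ and $C_i$.

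For $i<j$, the part of $\bar x_i$ preceding $T_j$ has exactly one satisfying completion. In this completion $T_j=0$, and $C_i$ is the only faulty cause. We get $j-1$ distinct subfunctions depending on $T_j$, so by Theorem 1 the ROBDD has at least $m(m-1)/2$ nodes. $\square$

The second example shows that the intermediate estimate of $m^2$ cause nodes in the original proof does not hold under the subsystem convention.

**Example 2.** For each nonempty $\mathcal A\subseteq\mathcal U_C$, give $S$ a subsystem $T_{\mathcal A}$ with parent set $\mathcal A$, so that $n=2^m$. Set $S=T_{\mathcal A}=1$, and set all other system variables to 0. The resulting subfunction says that exactly one cause is faulty and that this cause lies in $\mathcal A$.

These $2^m-1$ subfunctions are distinct, and each depends on every cause. The first cause layer alone therefore has at least $2^m-1=n-1$ nodes. This exceeds $m^2$ for $m\ge5$, and it is within three of the bound on a layer in Theorem 2. $\square$

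## 7 PROPAGATION USING ROBDDS

To insert evidence, [Nielsen et al., 2000] computes a weighted count of satisfying configurations. The terminal 0 is deleted together with its incoming arcs, and the terminal 1 forms layer $L_{N+1}$. As in that paper, the diagram is taken to be *layered*: the root is in $L_1$, and each arc goes from a layer to the next.

The ROBDD of a kernel is always layered. Indeed, a path to the terminal 1 that skipped a variable would give two satisfying configurations differing only in that variable. But changing $S$ or a cause violates $M$, and changing any other system variable violates $F(T)$ for a child $T\in\mathcal U_S$.

In a *propagation*, each arc carries half the value of its tail, and each node adds up what it receives. Let $f$ be a real function of a nonempty set $\mathcal W$ of variables. Let $X_i$ and $X_j$ be the first and last variables in $\mathcal W$, and put $\mathcal Q=\mathcal W\setminus\{X_j\}$.

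**Algorithm 1 ([Nielsen et al., 2000]).**

i) Give the root the value $2^N$ and propagate to $L_i$.

ii) For each configuration $\bar q$ of $\mathcal Q$, propagate these values from $L_i$ to $L_{j+1}$ along the arcs consistent with $\bar q$, multiplying by $f(\bar q,b)$ on each $b$-arc leaving $L_j$. Add up the results in $L_{j+1}$.

iii) Propagate from $L_{j+1}$ to the terminal, and call its value $v(1)$.

Let $\mathrm{Card}_B(\bar w)$ be the number of satisfying configurations that extend a configuration $\bar w$ of $\mathcal W$. Soundness follows from the familiar expansion of a propagation as a sum over paths.

**Theorem 3 ([Nielsen et al., 2000]).** For any layered ROBDD, Algorithm 1 returns $v(1)=\sum_{\bar w}f(\bar w)\,\mathrm{Card}_B(\bar w)$.

*Proof.* By distributivity, $v(1)$ is a sum of contributions from the paths from the root to the terminal. These paths correspond one-to-one to the satisfying configurations $\bar x$. The path of $\bar x$ is used in exactly one iteration of step (ii), namely for $\bar q=\bar x_{\mathcal Q}$. Along it, the value $2^N$ is halved $N$ times and multiplied once by $f(\bar x_{\mathcal W})$. Hence $v(1)=\sum_{\bar x:B(\bar x)=1}f(\bar x_{\mathcal W})$, and grouping the terms by $\bar x_{\mathcal W}$ gives the formula. $\square$

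## 8 CONCLUSION

When the constraints of a troubleshooting model are written as sums, substitution shows that the system variables have at most $n+1$ configurations. If the causes are ordered last, an ROBDD only has to remember this configuration or that a faulty cause has been seen. This proves the quadratic bound of [Nielsen et al., 2000] for all troubleshooting models, in the sharper form $(n+2)(n+m)+2$ and for every ordering of the system variables.
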